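# On the Laws of Qualitative Belief Implied by the Consistency among Prior, Posteriors, and Information Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fukuda (2019) showed that three consistency conditions on a prior, additive posteriors, and information sets of positive probability make qualitative belief almost surely true. On a countable state space with a full-support prior, they make it fully introspective knowledge. This paper determines how much more the conditions imply. For finitely many agents with countably additive posteriors, I completely axiomatize the laws of the qualitative belief operators that hold at every state, and those that hold almost surely. I do so both with and without the positivity assumption. For one agent, the almost-sure laws are generated by $(\neg K\neg)^nK(E)\subseteq E$, $n\ge 0$, and a single model on the unit interval violates every other candidate law with probability one. None of these sets of laws has an axiomatization of bounded depth, and each is PSPACE-complete. If one agent's belief in each event is further required to agree almost surely with partitional knowledge, then the almost-sure laws become EXPTIME-complete. This already happens for an agent who rules out only finitely many points of a circle.

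## 1 Introduction

An epistemic model may describe an agent both by posterior probabilities and by information sets. Fukuda [7] asks what the first description forces on the second. He assumes that the posteriors average to the prior, that what is qualitatively believed has probability one, and that the agent qualitatively believes her own posteriors.

In a countable model with a full-support prior, these conditions turn qualitative belief into partitional knowledge, which rules out unawareness [7, Corollaries 2 and 3]. In general models they make qualitative belief true almost surely [7, Corollary 6], but positive and negative introspection can fail with positive probability [7, Example 2]. This paper identifies all the properties of qualitative belief that survive.

Consider an agent, Bea. Suppose she considers it possible that she considers it possible that ... she qualitatively believes an event $E$. Her posterior is the same all along this chain, so she assigns probability one to $E$. Two things follow. First, $E$ is true, except on a null set. I call this *Iterated Truth*. Second, she considers any finitely many such events jointly possible. I call this *Joint Possibility*. When information sets have positive probability, the second property also involves the truth of other agents' beliefs.

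The main result (Theorem 1) says that these two properties generate all the laws of qualitative belief implied by the consistency conditions. For one agent, Iterated Truth alone generates the almost-sure laws, and one model on $[0,1]$ refutes everything else with probability one. Thus Fukuda's almost-sure Truth Axiom can be strengthened to Iterated Truth and no further.

I then prove lower bounds. No collection of laws of bounded depth generates all the laws, and no collection about a bounded number of events generates those that hold at every state (Theorem 2). One might hope to recover full introspection by requiring that Bea's information set be exactly a partition cell at almost every state. Theorem 3 shows that this adds only iterated positive introspection, and that it makes the almost-sure laws undecidable in polynomial time.

Three further implications mark the limits of Fukuda's results for countable models.

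1. For one agent, full introspection does hold almost surely if positive or negative introspection holds at *every* state (Corollary 1). One exceptional state per event is enough to permit unawareness with probability one (Example 1).
2. With two or more agents, common qualitative belief satisfies no almost-sure law beyond those generated by truth and positive introspection (Corollary 2).
3. In finite full-support models of one Bayesian agent whose information sets have posterior probability at least $1-\varepsilon$, a candidate law either always fails with probability $O(\varepsilon)$ or can fail with probability at least $1-\varepsilon$ (Corollary 3).

### Related Literature

Three lines of work are relevant.

The first concerns the truth of probability-one belief. Brandenburger and Dekel [4] and Halpern [9] show that it is almost surely true. For a fixed probability measure, Halpern also shows that its logic is KD45, and S5 under full support. Fukuda [7], the closest work, obtains almost-sure truth for qualitative belief. According to its abstract, the journal version [8] dispenses with the countability of the information sets. Theorem 1 therefore covers null information sets as well. I use the numbering of [7].

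The second derives laws of knowledge from its interaction with belief. Lenzen [15] and Stalnaker [18] arrive at S4.2, taking truth and positive introspection for granted. The characteristic axiom of S4.2 is a special case of Joint Possibility. Klein, Roy, and Gratzl [13] drop positive introspection from Stalnaker's system and find an infinite hierarchy of axioms for one resulting notion of belief. Ågotnes [1] axiomatizes common belief among KD45 agents. These axiomatizations involve no prior, and hence no distinction between sure and almost-sure laws.

The third supplies techniques from modal logic. Joint Possibility is patterned on Hughes's axioms for frames in which every state sees a reflexive state [11]. Kikot [12] proves non-axiomatizability results for a broad class of related existential conditions, which do not quantify over arbitrarily long chains as the conditions here do. Adding a truth scheme without closing under necessitation goes back to Solovay [17]. I also use Pratt's elimination method [16] and the "spy point" device of Blackburn and Seligman [3].

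## 2 Epistemic Models and Their Laws

### 2.1 Models

Fix a non-empty finite set $I$ of agents. With one agent, I omit the index. A *frame* is a non-empty set $\Omega$ together with correspondences $P_i:\Omega\to 2^\Omega$. The set $P_i(\omega)$ is $i$'s *information set* at $\omega$. The *qualitative belief* and *possibility* operators are
$$K_i(E):=\{\omega\mid P_i(\omega)\subseteq E\},\qquad M_i(E):=\{\omega\mid P_i(\omega)\cap E\ne\emptyset\}.$$
*Common qualitative belief* is $C:=\bigcap_{n\ge1}(\bigcap_iK_i)^n$. It is the belief operator of the transitive closure of $\bigcup_iP_i$.

A *model* adds a probability space $(\Omega,\Sigma,\mu)$ and Markov kernels $t_i:\Omega\times\Sigma\to[0,1]$. The sets $P_i(\omega)$, the sets $K_i(E)$ for $E\in\Sigma$, and the *cells* $[t_i(\omega)]:=\{\omega'\mid t_i(\omega',\cdot)=t_i(\omega,\cdot)\}$ must belong to $\Sigma$. Call the model *weakly regular* if it satisfies Fukuda's consistency conditions for all $i$ and $\omega$:

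- *Invariance:* $\mu(\cdot)=\int t_i(\omega',\cdot)\,\mu(d\omega')$.
- *Entailment:* $t_i(\omega,P_i(\omega))=1$.
- *Self-Evidence of Beliefs:* $P_i(\omega)\subseteq[t_i(\omega)]$.

It is *regular* if, in addition, $\mu(P_i(\omega))>0$ always. It is *discrete* if $\Omega$ is countable, $\Sigma=2^\Omega$, and every state has positive probability.

By [7, Theorem 1], a regular model satisfies $t_i(\omega,\cdot)=\mu(\cdot\mid P_i(\omega))$. Conversely, let each $\Pi_i$ be a countable partition into events of positive probability. A model is regular if $t_i(\omega,\cdot)=\mu(\cdot\mid\Pi_i(\omega))$ and $P_i(\omega)$ is a subset of $\Pi_i(\omega)$ of the same measure.

One special case recurs. A *hub* of a frame is a state $z$ that lies in every information set of every agent. A frame with a hub $z$ becomes a regular model on taking $\Sigma=2^\Omega$ and $\mu=t_i(\omega,\cdot)=\delta_z$.

### 2.2 Sure and Almost-Sure Laws

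*Formulas* are built from $\top$ and variables $e,f,\dots$ using $\neg$, $\wedge$, and the $K_i$. Write $M_i:=\neg K_i\neg$. The *depth* of a formula is the maximal nesting of belief operators in it. Once events are assigned to the variables, each formula denotes an event.

A formula is a *sure law* of a class of models if it holds at every state of every model in the class, under every assignment. It is an *almost-sure law* if it always holds with $\mu$-probability one.

A *normal logic* is a set of formulas that contains the tautologies and $K_i(e\to f)\to(K_ie\to K_if)$, and is closed under modus ponens, substitution, and necessitation (from $\varphi$ infer $K_i\varphi$). The smallest one is $\mathsf K$. Adding Truth Axiom $Ke\to e$ and Positive Introspection $Ke\to KKe$ gives S4. Adding Negative Introspection $\neg Ke\to K\neg Ke$ as well gives S5. By [7, Corollary 2], the laws of discrete regular one-agent models are exactly S5.

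### 2.3 Two Axiom Schemes

*Iterated Truth* consists of the formulas
$$M_i^nK_i\varphi\to\varphi\qquad(i\in I,\ n\ge0).$$
The case $n=0$ is Truth Axiom. The case $n=1$ is equivalent to the symmetry axiom $\varphi\to K_iM_i\varphi$.

*Joint Possibility* consists of the formulas
$$\bigwedge_{k=1}^mM_i^{n_k}K_i\varphi_k\ \to\ M_i\Big(\theta\wedge\bigwedge_{k=1}^m\varphi_k\Big)\qquad(i\in I,\ m\ge 0,\ n_k\ge0),$$
where $\theta$ is a finite conjunction of instances of Iterated Truth, for any agents.

Let $\mathsf L$ be the smallest normal logic containing Joint Possibility. Let $\mathsf L_0$ be the smallest one containing its instances with $\theta=\top$. For a normal logic $\Lambda$, put
$$\Lambda^{\rm as}:=\{\varphi\mid(\theta\to\varphi)\in\Lambda\text{ for some finite conjunction }\theta\text{ of instances of Iterated Truth}\}.$$

## 3 Results

All proofs are in the Appendix.

### 3.1 Main Result and a Universal Counterexample

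The following one-agent *tree model* shows how little the consistency conditions imply. Let $\Omega=[0,1]$ with the Borel sets, and let the prior and every posterior be Lebesgue measure. Let $J$ be the set of irrationals in $\Omega$. Index the rationals in $\Omega$ bijectively as $q_\sigma$, where $\sigma$ ranges over the non-empty finite sequences of natural numbers. Put
$$P(\omega):=J\cup\{q_{\langle k\rangle}\mid k\in\mathbb N\}\quad(\omega\in J),\qquad P(q_\sigma):=J\cup\{q_{\sigma k}\mid k\in\mathbb N\}.$$
Each $K(E)$ is a set of rationals, possibly together with $J$, and so is Borel. The model is regular.

**Theorem 1.**
1. *The sure laws of regular models are exactly $\mathsf L$. Their almost-sure laws are exactly $\mathsf L^{\rm as}$.*
2. *The sure laws of weakly regular models are exactly $\mathsf L_0$. Their almost-sure laws are exactly $\mathsf L_0^{\rm as}$.*
3. *With one agent, $\mathsf L^{\rm as}=\mathsf L_0^{\rm as}=\mathsf K^{\rm as}$. Every formula outside this set fails at every irrational state of the tree model, under a suitable assignment.*

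I make three remarks. First, the positivity of information sets has interpersonal content. The formula $M_1(K_2e\to e)$ belongs to $\mathsf L$ but not to $\mathsf L_0$. To refute it in a weakly regular model, take $\Omega=\{x,y\}$, $\mu=\delta_y$, $P_1(\omega)=\{\omega\}$, $P_2(\omega)=\{y\}$, and $e=\{y\}$, and evaluate at $x$.

Second, the almost-sure laws are not closed under necessitation. An agent's beliefs are almost surely true, but she may almost surely fail to believe this (Example 2).

Third, allowing countable conjunctions, which can express common belief, produces no new kind of law. Below, a *Kripke model* is a frame with an assignment of subsets to the variables.

**Proposition 1.** *Allow countable conjunctions in formulas and in Joint Possibility. Let $\mathcal J$ be the class of Kripke models in which Joint Possibility holds at every state.*
1. *A formula $\varphi$ is a sure law of regular models iff it holds at every state of every member of $\mathcal J$.*
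2. *It is an almost-sure law of regular models iff it holds at every such state that satisfies $M_i^nK_i\psi\to\psi$ for all $i$, all $n$, and all subformulas $\psi$ of $\varphi$.*

From now on, formulas are finite.

### 3.2 Lower Bounds

In discrete models, the consistency conditions can be summarized by finitely many axioms on qualitative belief. In general they cannot. Say that a set of sure laws *generates* the smallest normal logic containing it. Adding a set of almost-sure laws generates the closure of the union under modus ponens and substitution.

**Theorem 2.** *The following hold for regular models and for weakly regular models, for all $d,k\ge1$.*
1. *The sure laws of depth at most $d$ do not generate all sure laws. The almost-sure laws of depth at most $d$, together with all sure laws, do not generate all almost-sure laws.*
2. *The sure laws with at most $k$ variables do not generate all sure laws. If $|I|\ge2$, the sure and almost-sure laws with at most $k$ variables do not generate all almost-sure laws.*
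3. *The set of sure laws and the set of almost-sure laws are both PSPACE-complete.*

The restriction $|I|\ge2$ in part 2 is necessary. By Theorem 1, one variable suffices to generate the almost-sure laws of one agent.

### 3.3 Almost Partitional Belief

In the sixth remark after his Theorem 1, Fukuda notes a stronger sense in which information sets could almost surely form a partition: $P(\omega)=[t(\omega)]$ for all $\omega$ outside a null set. I now determine what this assumption would add for one agent.

Let $\overline K(E):=\{\omega\mid[t(\omega)]\subseteq E\}$ be the knowledge operator of the partition into cells. Call a regular model *almost partitional* if, for each event $E$, the events $K(E)$ and $\overline K(E)$ differ by a null set. Fukuda's stronger property implies this.

A second source of such models is the following. For a finite set $N\subseteq\mathbb R/\mathbb Z$, the *circle model* has $\Omega=\mathbb R/\mathbb Z$ with the Borel sets, Lebesgue measure as prior and as every posterior, and
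$$P(\omega):=\Omega\setminus(\omega+N).$$
If $x\notin E$, then $K(E)\subseteq x-N$. Hence $K(E)$ is finite unless $E=\Omega$, and the model is regular and almost partitional. By rotation invariance, all of its states are alike.

**Theorem 3.** *For a one-agent formula $\varphi$, the following are equivalent.*

(a) *$\varphi$ is an almost-sure law of almost partitional models.*

(b) *$\varphi$ is an almost-sure law of regular models in which $P(\omega)=[t(\omega)]$ outside a null set.*

(c) *$\varphi$ is an almost-sure law of circle models.*

(d) *$(\theta\to\varphi)\in\mathsf K$ for some finite conjunction $\theta$ of instances of Iterated Truth and of $K\psi\to K^n\psi$, $n\ge0$.*

*Every other formula fails at all but finitely many states of some circle model, under a suitable assignment. The set of formulas satisfying (a)–(d) is EXPTIME-complete.*

For comparison, S5 is coNP-complete [14]. Thus, changing partitional knowledge of each event on a finite set raises the complexity of its almost-sure laws from coNP to EXPTIME. The reason is that $KK(E)$ depends on the set $K(E)$ itself, including its null parts.

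### 3.4 How Far Full Introspection Extends

The first corollary extends the full introspection of [7, Corollary 2], almost surely, beyond discrete models.

**Corollary 1.** *Take a weakly regular one-agent model.*
1. *If $K$ satisfies Positive Introspection at every state, or Negative Introspection at every state, then every theorem of S5 holds almost surely.*
2. *With no further assumption, every theorem of S5 holds almost surely when $K$ is replaced by $C$.*

Under either hypothesis of part 1, the unawareness event $(\neg K)(E)\cap(\neg K)^2(E)$ is null. The hypothesis of Positive Introspection cannot be relaxed at even one state per event. In Example 1, Truth Axiom holds everywhere and Positive Introspection fails at no more than one state for each event. Yet the agent is unaware of an event, at all orders, with probability one. Example 2 shows that the impossibility theorem of Dekel, Lipman, and Rustichini [5] is equally sensitive to one state.

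In discrete regular models, common qualitative belief satisfies S5 for any number of agents [7, Corollary 4]. In general, a second agent destroys part 2 of Corollary 1.

**Corollary 2.** *Let $|I|\ge2$, and consider the regular models in which every $P_i$ is reflexive and transitive. A formula whose only belief operator is $C$ is an almost-sure law of this class iff it is a theorem of S4.*

Lastly, Theorem 1 has content even without null states. Call a one-agent model *$\varepsilon$-regular* if it is finite with a full-support prior, $t(\omega,\cdot)=\mu(\cdot\mid\Pi(\omega))$ for a partition $\Pi$, and
$$P(\omega)\subseteq\Pi(\omega),\qquad t(\omega,P(\omega))\ge1-\varepsilon.$$
Such a model satisfies Invariance and Self-Evidence of Beliefs exactly.

**Corollary 3.** *Let $\varphi$ be a one-agent formula with $m$ occurrences of $K$, and let $0<\varepsilon<1$. If $\varphi\in\mathsf K^{\rm as}$, then $\varphi$ fails with probability at most $m\varepsilon$ in every $\varepsilon$-regular model. Otherwise, it fails with probability at least $1-\varepsilon$ in some $\varepsilon$-regular model.*

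Thus $\mathsf K^{\rm as}$ is exactly the part of S5 that is robust to a small failure of Entailment.

## 4 Concluding Remarks

The laws of qualitative belief implied by the consistency conditions are generated by Iterated Truth and Joint Possibility (Theorem 1). They admit no finite summary (Theorem 2), and requiring exact partition cells at almost every state does not restore full introspection (Theorem 3). For one agent, Positive or Negative Introspection at every state does restore it almost surely (Corollary 1).

I have not axiomatized the laws that mix qualitative belief with the $p$-belief operators. Nor have I determined the laws of common belief alone for several agents whose information sets may be irreflexive. Corollary 2 bounds the almost-sure ones from above by S4.

## A Appendix

### A.1 Examples

Let $U(E):=\bigcap_{n\ge1}(\neg K)^n(E)$ denote unawareness at all orders.

**Example 1.** In the circle model with $N=\{1/2\}$, the agent rules out only the point opposite the true state. Truth Axiom holds everywhere. One has $K(\Omega)=\Omega$, $K(\Omega\setminus\{x\})=\{x+\frac12\}$, and $K(E)=\emptyset$ for every other $E$. Hence $K(E)\setminus KK(E)$ never has more than one element. For $E=\Omega\setminus\{0\}$, however, $(\neg K)^n(E)=\Omega\setminus\{n/2\}$. So $U(E)=\Omega\setminus\{0,\frac12\}$.

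**Example 2.** By [5], the conditions
$$K(\Omega)=\Omega,\qquad U(E)\subseteq(\neg K)(E)\cap(\neg K)^2(E),\qquad U(E)\subseteq UU(E),\qquad KU(E)=\emptyset,$$
imposed on all events, force $U$ to be identically empty. Take the circle model with $N=\{0\}$. If $E=\Omega\setminus\{x\}$, then $K(E)=\{x\}$, so $(\neg K)(E)=E$ and $U(E)=E$. For every other event, $U(E)=\emptyset$. The first three conditions hold exactly, and $KU(E)$ has at most one element. Nevertheless, unawareness can have probability one. Moreover, for $e=\Omega\setminus\{x\}$, the formula $K(Ke\to e)$ holds only at $x$.

In both examples the agent assigns probability one to the event of which she is unaware. Lemma 1 shows that this is unavoidable, since $(\neg K)^2=MK$.

### A.2 Proof of Theorem 1

Put $B_i^1(E):=\{\omega\mid t_i(\omega,E)=1\}$. The second assertion below is the familiar almost-sure truth of probability-one belief [4, 7, 9].

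**Lemma 1.** *In a weakly regular model, $M_i^nK_i(E)\subseteq B_i^1(E)$ and $\mu(B_i^1(E)\setminus E)=0$.*

*Proof.* Entailment gives $K_i(E)\subseteq B_i^1(E)$. Self-Evidence of Beliefs gives $M_iB_i^1(E)\subseteq B_i^1(E)$. The inclusion follows by induction.

Next, $t_i(\omega,B_i^1(E)\setminus E)=0$ for every $\omega$. This is clear if $\omega\in B_i^1(E)$. Otherwise $P_i(\omega)$ is disjoint from $B_i^1(E)$, and Entailment applies. Invariance completes the proof. ∎

**Soundness.** By Lemma 1, each instance of Iterated Truth holds almost surely. Suppose that the antecedent of Joint Possibility holds at $\omega$. Then $P_i(\omega)$ and every $\varphi_k$ have $t_i(\omega,\cdot)$-probability one. In a regular model so does $\theta$, because $t_i(\omega,\cdot)\ll\mu$. These events therefore intersect, which gives the consequent. Since sure laws form a normal logic, all four systems are sound.

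**Completeness.** I treat the *regular case* (part 1) and the *weak case* (part 2) together. Fix a formula $\varphi$ of depth $d$, and let $\Gamma$ be its set of subformulas. A *description* is a set $a\subseteq\Gamma$ whose membership relation respects $\top$, $\neg$, and $\wedge$ within $\Gamma$. Write $a\to_ia'$ if $K_i\psi\in a$ always implies $\psi\in a'$.

Let $S_0$ be the set of all tuples $s=(a,(b_i)_{i\in I})$ of descriptions. Say that $s$ *omits* $\varphi$ if $\varphi\notin a$. The *diagonal* tuple $\Delta(b)$ has all entries equal to $b$. In the regular case, the only *$i$-center* of $b$ is $\Delta(b)$. In the weak case, the $i$-centers of $b$ are all tuples $(b,(b'_j)_j)$ with $b_i'=b$.

Let $S_{k+1}$ consist of the tuples $(a,(b_i)_i)$ such that, for every $i$:

- **(S1)** $a\to_ib_i$, and some $i$-center of $b_i$ lies in $S_k$;
- **(S2)** for each $K_i\psi\in\Gamma\setminus a$, some $(a',(b'_j)_j)\in S_k$ has $b_i'=b_i$, $a\to_ia'$, and $\psi\notin a'$.

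By induction, $S_0\supseteq S_1\supseteq\cdots$.

**Lemma 2.** *If a tuple in $S_d$ omits $\varphi$, then $\varphi$ is not a sure law. If a diagonal tuple in $S_d$ omits $\varphi$, then $\varphi$ is not an almost-sure law.*

*Proof.* Let $\Omega:=S_0$ with its power set. Define the rank $r(s):=\max\{k\le d\mid s\in S_k\}$. Let $c_i(b)$ be an $i$-center of $b$ of maximal rank, taking $\Delta(b)$ whenever it qualifies. For $s=(a,(b_j)_j)$, put $t_i(s,\cdot):=\delta_{c_i(b_i)}$ and
$$P_i(s):=\{c_i(b_i)\}\cup\{s'=(a',(b'_j)_j)\mid b_i'=b_i,\ a\to_ia',\ r(s')\ge r(s)-1\}.$$
Entailment holds. So does Self-Evidence of Beliefs, because every member of $P_i(s)$ has $b_i$ as its entry for agent $i$.

Let a variable hold at $s$ iff it belongs to $a$. I claim that each member of $\Gamma$ of depth at most $r(s)$ holds at $s$ iff it belongs to $a$. Argue by induction on formulas. The Boolean steps are immediate. For $K_i\psi$, one has $r(s)\ge1$. By (S1), every $s'\in P_i(s)$, including the center, satisfies $a\to_ia'$ and $r(s')\ge r(s)-1$. The induction hypothesis therefore applies to $\psi$ throughout $P_i(s)$. If $K_i\psi\in a$, then $\psi$ holds throughout $P_i(s)$. If not, (S2) supplies a member of $P_i(s)$ at which $\psi$ fails. This proves the claim.

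It remains to choose a prior. Any prior concentrated on states $s$ with $t_i(s,\cdot)=\delta_s$ for all $i$ satisfies Invariance.

In the regular case, take the uniform distribution on the diagonal tuples. Every information set contains one, so the model is regular, and both assertions follow.

In the weak case, a diagonal tuple $s\in S_d$ is its own chosen center, so $\mu=\delta_s$ proves the second assertion. For the first, adjoin a state $*$ with $P_i(*)=\{*\}$ and $t_i(*,\cdot)=\mu=\delta_*$. ∎

I use the following standard facts [2, Chapter 4]. For a normal logic $\Lambda$, every $\Lambda$-consistent set extends to a maximal one. For maximal consistent sets $x$ and $y$, write $xR_iy$ if $K_i\psi\in x$ always implies $\psi\in y$. If $xR_iy$ and $\psi\in y$, then $M_i\psi\in x$. If $K_i\psi\notin x$, then some $y$ has $xR_iy$ and $\psi\notin y$.

**Lemma 3.** *Let $\Lambda=\mathsf L$ in the regular case and $\Lambda=\mathsf L_0$ in the weak case. If $\varphi\notin\Lambda$, then a tuple in $S_d$ omits $\varphi$. If $\varphi\notin\Lambda^{\rm as}$, then a diagonal tuple in $S_d$ does.*

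*Proof.* For a maximal $\Lambda$-consistent set $x$, put
$$D_i(x):=\{\psi\mid M_i^nK_i\psi\in x\text{ for some }n\ge0\}.$$
Call a maximal consistent set $z$ an *$i$-anchor* of $x$ if $D_i(x)\subseteq z$ and, in the regular case, $z$ contains all instances of Iterated Truth. Anchors have three properties.

(i) *Every $x$ has an $i$-anchor.* Otherwise $\neg(\theta\wedge\bigwedge_k\psi_k)\in\Lambda$ for finitely many $\psi_k\in D_i(x)$ and a conjunction $\theta$ of instances of Iterated Truth, with $\theta=\top$ in the weak case. Necessitation then contradicts Joint Possibility in $x$.

(ii) *If $xR_iy$, then every $i$-anchor of $x$ is an $i$-anchor of $y$.* Indeed, $D_i(y)\subseteq D_i(x)$.

(iii) *An $i$-anchor $z$ of $x$ satisfies $xR_iz$, and hence is an $i$-anchor of itself by (ii). A maximal consistent set containing all instances of Iterated Truth is a $j$-anchor of itself for every $j$.* Both statements follow from the definition of $D_i$.

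Let $T$ be the set of tuples $(x\cap\Gamma,(z_i\cap\Gamma)_i)$ in which each $z_i$ is an $i$-anchor of $x$. Suppose $T\subseteq S_k$, and take such a tuple. By (i) and (iii), $T$ contains an $i$-center of $z_i\cap\Gamma$, and (S1) holds. For (S2), choose $y$ with $xR_iy$ and $\psi\notin y$. Keep $z_i$ as its $i$-anchor by (ii), and choose its other anchors by (i). Thus $T\subseteq S_{k+1}$, and so $T\subseteq S_d$.

If $\varphi\notin\Lambda$, take $x$ containing $\neg\varphi$. If $\varphi\notin\Lambda^{\rm as}$, then $x$ can also contain all instances of Iterated Truth, and $\Delta(x\cap\Gamma)\in T$ by (iii). ∎

Soundness and Lemmas 2 and 3 prove parts 1 and 2.

**Part 3.** Clearly $\mathsf K^{\rm as}\subseteq\mathsf L_0^{\rm as}\subseteq\mathsf L^{\rm as}$. It therefore suffices to refute each $\varphi\notin\mathsf K^{\rm as}$ throughout $J$ in the tree model.

Take a maximal $\mathsf K$-consistent set $z$ containing $\neg\varphi$ and all instances of Iterated Truth. Let $b:=z\cap\Gamma$. Let $A$ consist of the sets $x\cap\Gamma$ with $x$ reachable from $z$ in $n\ge0$ steps of $R$. If $K\psi\in x$ for such an $x$, then $M^nK\psi\in z$, so $\psi\in z$. Hence:

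- **(A1)** $b\in A$, $\varphi\notin b$, and $a\to b$ for all $a\in A$;
- **(A2)** for all $a\in A$ and $K\psi\in\Gamma\setminus a$, some $a'\in A$ has $a\to a'$ and $\psi\notin a'$.

Put $Q(a):=\{a'\in A\mid a\to a'\}$.

**Lemma 4.** *Let a set $A$ of descriptions satisfy (A2). Let $h:\Omega\to A$ be measurable, with $h(P(\omega))=Q(h(\omega))$ for every $\omega$. Let a variable $e$ hold at $\omega$ iff $e\in h(\omega)$. Then each $\psi\in\Gamma$ holds at $\omega$ iff $\psi\in h(\omega)$.*

*Proof.* For $K\psi\in\Gamma$, (A2) shows that $K\psi\in a$ iff $\psi$ belongs to every member of $Q(a)$. Now use induction on formulas. ∎

In the tree model, put $h:=b$ on $J$. Let $k\mapsto h(q_{\langle k\rangle})$ map $\mathbb N$ onto $Q(b)$. Recursively, let $k\mapsto h(q_{\sigma k})$ map $\mathbb N$ onto $Q(h(q_\sigma))$. Each $Q(a)$ is finite and contains $b$, so this is possible and $h(P(\omega))=Q(h(\omega))$ everywhere. By Lemma 4, $\varphi$ fails throughout $J$. ∎

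### A.3 Proof of Proposition 1

By countable additivity, the soundness argument also applies to countable conjunctions. So a regular model with an assignment belongs to $\mathcal J$. The set $\Gamma$ of subformulas of $\varphi$ is countable, so Iterated Truth for all members of $\Gamma$ holds almost surely. This proves both "if" statements.

Conversely, let $\varphi$ fail at a state $x_0$ of a member of $\mathcal J$. Call $z$ an $i$-anchor of $x$ if $z$ satisfies Iterated Truth for all members of $\Gamma$, and also satisfies each $\psi\in\Gamma$ for which some $M_i^nK_i\psi$ holds at $x$. Anchors exist by countable Joint Possibility. An $i$-anchor of $x$ is an $i$-anchor of every state in $P_i(x)$, and a $j$-anchor of itself for every $j$.

Choose a countable set $X\ni x_0$ with the following closure property. For each $x\in X$ and each $i$, it contains an $i$-anchor of $x$. For each $K_i\psi\in\Gamma$ false at $x$, it also contains a state of $P_i(x)$ at which $\psi$ fails.

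Let $\Omega'$ consist of the tuples $(x,(z_i)_i)$ from $X$ in which each $z_i$ is an $i$-anchor of $x$. Agent $i$'s information set at such a tuple consists of all $(x',(z'_j)_j)\in\Omega'$ such that $z_i'=z_i$ and $x'$ satisfies $\psi$ whenever $K_i\psi\in\Gamma$ holds at $x$.

Let $\Pi_i$ partition $\Omega'$ according to $z_i$, and let the prior be positive exactly on the constant tuples. Each cell of $\Pi_i$ contains exactly one constant tuple, which lies in all of $i$'s information sets within that cell. Conditioning on $\Pi_i$ therefore gives a regular model.

Assign the variables according to the first coordinate. By induction, each member of $\Gamma$ holds at $(x,(z_i)_i)$ iff it holds at $x$. For a false $K_i\psi$, use the chosen state of $P_i(x)$ and keep $z_i$ as its anchor. Thus $\varphi$ is not a sure law. If $x_0$ satisfies Iterated Truth for $\Gamma$, then $(x_0,\dots,x_0)\in\Omega'$ has positive probability, and $\varphi$ is not an almost-sure law. ∎

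### A.4 Proof of Theorem 2

Call a formula *valid* at a state of a frame if it holds there under every assignment. The formulas valid everywhere form a normal logic. Those valid at a given state are closed under modus ponens and substitution.

Each frame below validates the specified laws of regular models but violates a law of weakly regular models. This settles both classes at once. Unless stated otherwise, all agents have the same correspondence $P$.

**Part 1.** For sure laws, take states $0,\dots,d,u,v$, with
$$P(0)=\{1,u\},\quad P(l)=\{l+1,u,v\}\ \ (0<l<d),\quad P(d)=\{v\},\quad P(u)=P(v)=\{u,v\}.$$
State $d$ is at distance $d$ from $0$. So adding $u$ to $P(d)$ does not affect formulas of depth at most $d$ at $0$, and it makes $u$ a hub. Adding instead $v$ to $P(0)$ makes $v$ a hub, and it affects no formula at the other states, which cannot reach $0$. Thus all sure laws of depth at most $d$ are valid everywhere. But the law $Ke\wedge M^dKf\to M(e\wedge f)$ fails at $0$ for $e=P(0)$ and $f=\{v\}$.

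For almost-sure laws, take states $0,\dots,d,u$, with
$$P(l)=\{0,u,l+1\}\ \ (0\le l<d),\qquad P(d)=\{u\},\qquad P(u)=\{0,u\}.$$
Since $u$ is a hub, all sure laws are valid everywhere. Adding $0$ to $P(d)$ makes $0$ a hub without affecting formulas of depth at most $d$ at $0$. So the almost-sure laws of that depth are valid at $0$. But $M^dKe\to e$ fails at $0$ for $e=\{u\}$.

**Part 2.** Let $|Y|=2^k+1$ and $P(y)=Y\setminus\{y\}$. Under any assignment to $k$ variables, two states $u\neq v$ agree on all of them. Exchanging $u$ and $v$ is an automorphism, so they satisfy the same formulas in these variables. Since $v\in P(u)$, induction on formulas shows that adding $u$ to $P(u)$ changes no such truth value. It also makes $u$ a hub. Hence all sure laws with at most $k$ variables are valid in the original frame.

On the other hand, every state reaches every state in exactly two steps. So the sure law
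$$\chi_i:=\ \bigwedge_{y\in Y}M_i^2K_ie_y\to M_i\bigwedge_{y\in Y}e_y$$
fails everywhere for $e_y=Y\setminus\{y\}$.

If $|I|\ge2$, add a state $z$. Let $P_1(\cdot)=Y\cup\{z\}$. For $i\ne1$, let $P_i(z)=\{z\}$ and $P_i(y)=Y\setminus\{y\}$. Given an assignment to $k$ variables, choose $u\in Y$ as before and add it to $P_i(u)$ for $i\ne1$. Again no truth value changes. The result is a regular model for the uniform prior on $\{z,u\}$, with $\Pi_1$ trivial and $\Pi_i=\{\{z\},Y\}$ for $i\ne1$. So in the original frame, the sure laws with at most $k$ variables are valid everywhere, and the almost-sure ones are valid at $z$. But the law $K_1\chi_2$ fails at $z$.

**Part 3.** By soundness and Lemmas 2 and 3, $\varphi$ is a sure law iff no tuple in $S_d$ omits it. It is an almost-sure law iff no diagonal tuple in $S_d$ does. The definition of $S_d$ is a recursion of depth $d$, and each level cycles through tuples of polynomial size. This takes polynomial space.

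For hardness, I use Ladner's theorem that satisfiability of one-agent formulas in Kripke models is PSPACE-complete [14]. For a new variable $q$, define $\psi^q$ by recursively replacing each $K\chi$ with $K(q\to\chi^q)$. At a state satisfying $q$, the formula $\psi^q$ holds iff $\psi$ holds in the restriction of the frame to the states satisfying $q$. So if $M(q\wedge\varphi^q)$ holds anywhere, then $\varphi$ is satisfiable.

Conversely, given a Kripke model on $X$, add a state $z$ and put
$$P'(x):=P(x)\cup\{z\}\ \ (x\in X),\qquad P'(z):=X\cup\{z\},\qquad q:=X.\tag{1}$$
Then $z$ is a hub. If $\varphi$ held somewhere in $X$, then $M(q\wedge\varphi^q)$ holds at $z$. Thus $\varphi$ is unsatisfiable iff $\neg M(q\wedge\varphi^q)$ is a law, in each of the four senses. ∎

### A.5 Proof of Theorem 3

Self-Evidence of Beliefs gives $\overline K(E)\subseteq K^n(E)$ for all $n\ge0$. With Lemma 1, this shows that (d) implies (a). Clearly (a) implies (b) and (c).

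Suppose that (d) fails. Take a maximal $\mathsf K$-consistent set containing $\neg\varphi$ and all instances of both schemes. Define $A$ and $b$ from it as in the proof of Theorem 1, part 3. Besides (A1) and (A2), the scheme $K\psi\to K^n\psi$ now gives

- **(A3)** $b\to a$ for all $a\in A$, that is, $Q(b)=A$.

I show that any pair $(A,b)$ satisfying (A1)–(A3) refutes both (b) and (c). For (b), use the frame $(A,Q)$ with hub $b$, and apply Lemma 4 to the identity map.

For (c), choose points $x_{a,l}\in\mathbb R/\mathbb Z$, for $a\in A$ and $l\in\{1,2,3\}$, that are linearly independent over $\mathbb Z$. Let $X$ be the set of these points. Put $h(x_{a,l}):=a$, and $h:=b$ outside $X$. Take the circle model with
$$N:=\{0\}\cup\{y-x\mid x,y\in X,\ x\ne y,\ h(y)\notin Q(h(x))\}.$$
I verify that $h(P(\omega))=Q(h(\omega))$ for every $\omega$.

*Case $\omega=x\in X$.* By independence, the non-zero differences of points of $X$ are all distinct. So a point $y\in X$ lies in $P(x)$ iff $y\ne x$ and $h(y)\in Q(h(x))$. Every $a\in Q(h(x))$ has a copy $x_{a,l}$ other than $x$. The points of $P(x)$ outside $X$ map to $b$, which lies in $Q(h(x))$ by (A1). The equality follows.

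*Case $\omega\notin X$.* Let $v\in X\setminus P(\omega)$. Since $v\ne\omega$, one has $\omega=v+x-y$ for some distinct $x,y\in X$. Moreover $v\ne y$, as $\omega\notin X$. So $v$ has a positive coefficient in the unique expression of $\omega$ as an integer combination of $X$, and this expression has at most two positive coefficients. Hence $P(\omega)$ misses at most two points of $X$. It therefore contains one of the three copies of each $a$, and $h(P(\omega))=A=Q(b)$.

By Lemma 4, $\varphi$ fails at every state outside the finite set $X$. This proves the equivalence. It also shows that (d) fails iff some pair $(A,b)$ satisfies (A1)–(A3).

To search for such a pair, go through the descriptions $b$ with $\varphi\notin b$. Start with $A=\{a\mid a\to b\text{ and }b\to a\}$, and repeatedly delete any $a$ that violates (A2). No member of a solution for $b$ is ever deleted, so a solution exists iff some $b$ survives in its own set. This takes exponential time.

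For hardness, the following problem is EXPTIME-complete ([10], by the method of [6]): given one-agent formulas $\varphi$ and $\psi$, is there a Kripke model in which $\varphi$ holds somewhere and $\psi$ holds everywhere? Put
$$\gamma:=M(q\wedge\varphi^q)\wedge K(q\to\psi^q).$$
If such a Kripke model exists, then (1) with the prior $\delta_z$ is an almost partitional model in which $\gamma$ has probability one.

Conversely, suppose that $\gamma$ has positive probability in an almost partitional model. Then $\gamma$ holds at some $\omega$ such that $q\to\psi^q$ holds throughout $[t(\omega)]$. This cell contains the information sets of all its members. Restricting it to the states satisfying $q$ gives the required Kripke model. Thus the answer is negative iff $\neg\gamma$ satisfies (a). ∎

### A.6 Proofs of the Corollaries

*Proof of Corollary 1.* Fix a theorem $\varphi$ of S5 and an assignment. By Lemma 1, almost every state $z$ satisfies $K\chi\to\chi$ and $MK\chi\to\chi$ whenever $\chi$ is a subformula of $\varphi$ or the negation of one. Fix such a $z$, and let $X:=\{z\}\cup P(z)$.

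Take a subformula $K\psi$. Let $\chi:=K\psi$ under Positive Introspection, and $\chi:=\neg K\psi$ under Negative Introspection. In either case $\chi\to K\chi$ holds everywhere. If $\chi$ holds at $z$, then it holds throughout $X$. If it holds somewhere in $P(z)$, then $MK\chi$ holds at $z$, and hence so does $\chi$.

Thus $K\psi$ has a constant truth value on $X$. It is true iff $\psi$ holds throughout $P(z)$, or equivalently throughout $X$. By induction, the subformulas of $\varphi$ have the same truth values on $X$ as in the frame on $X$ whose information sets all equal $X$. That frame validates S5, so $\varphi$ holds at $z$.

For part 2, the operator $C$ satisfies Positive Introspection everywhere, and its information sets lie within cells. Hence $C(E)$ and $\neg C\neg C(E)$ are contained in $B^1(E)$. By Lemma 1, the same argument applies. ∎

*Proof of Corollary 2.* In this class, $C$ is the operator of a reflexive and transitive relation, so it satisfies S4.

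Conversely, a formula outside S4 fails at some point $x_0$ of a Kripke model on a finite preorder $(W,\le)$ [2]. Let $\Omega:=\{(x,v)\in W^2\mid x\le v\}$, with the uniform prior on the pairs $(x,x)$. Let $\Pi_1$ be the partition by the first coordinate, and put $P_1:=\Pi_1$. For $i\ne1$, let $\Pi_i$ be the partition by the second coordinate, and put $P_i(x,v):=\{(x,v),(v,v)\}$.

Each cell has exactly one state of positive probability, which lies in all the information sets of that cell. So the model is regular, and every $P_i$ is reflexive and transitive. The states reachable from $(x,v)$ are exactly those $(y,w)$ with $x\le y$. Assign the variables according to the first coordinate. By induction, a formula in $C$ holds at $(x,v)$ iff it holds at $x$ in $W$. The given formula therefore fails at $(x_0,x_0)$, which has positive probability. ∎

*Proof of Corollary 3.* Let $\varphi\in\mathsf K^{\rm as}$, and fix a cell $D$ of $\Pi$. If a subformula $K\psi$ holds somewhere in $D$, then $\psi$ fails with conditional probability at most $\varepsilon$ on $D$. Let $z\in D$ lie outside these exceptional events, of which there are at most $m$. By induction, adding $z$ to every information set in $D$ changes the truth value of no subformula. It makes $z$ a hub of the frame on $D$, so $\varphi$ holds at $z$ by Theorem 1. Averaging over cells gives the bound $m\varepsilon$.

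If $\varphi\notin\mathsf K^{\rm as}$, take $(A,Q)$ and $b$ from the proof of Theorem 1, part 3. Use the trivial partition and a full-support prior with $\mu(\{b\})\ge1-\varepsilon$. This model is $\varepsilon$-regular by (A1), and $\varphi$ fails at $b$ by Lemma 4. ∎
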